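\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{interp}{\begin{quote}\small\textit{Interpretation.}}{\end{quote}}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vein}{vein}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\CR}{CR}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Dy}{\mathcal D}
\newcommand{\Crad}{C^{\mathrm{rad}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{The Price of Radial Hyperplane Search in Normed Spaces:}\\
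Sharp Worst-Case Orders and the Vertex Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher leaves the origin of an $n$-dimensional normed space $X$ to find a hyperplane at unknown distance, whose unit normal lies in a known compact set $U$. Call a deterministic strategy \emph{radial} if, like a cow-path strategy, it moves only along rays from the origin. We determine how much this restriction can increase the optimal competitive ratio. In every $X$, the loss for the worst set $U$ lies between $c\log^{3/2}n$ and $C\log^2n$, with absolute constants. For $\ell_p^n$ with $p$ fixed, its order is $(\log n)^{2-1/\max\{p,2\}}$ if $1<p\le\infty$ and $\log^2n$ if $p=1$. Both ends of the range are therefore attained.

When all normals are allowed, the radial value is, up to constants, the Bezdek--Litvak vertex index of the unit ball. The vertex index thus determines the unrestricted value within a factor $O(\log^2n)$. This factor is sharp: we construct polyhedral norms in which all hyperplanes can be searched with ratio $O(n)$, while every radial strategy has ratio $\Omega(n\log^2n)$.
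\end{abstract}

\section{Introduction}
\subsection{The question and the main results}
Let $X$ be a real normed space of dimension $n\ge2$ with unit ball $B_X$, and let $U$ be a nonempty compact subset of the dual unit sphere $\mathbb S_{X^*}$. A strategy is a path $\gamma:[0,\infty)\to X$ with $\gamma(0)=0$, parametrized by arc length. Write $\tau_\gamma(f,D)$ for the first time at which $f(\gamma(t))=D$, and set
\[
\CR_U(\gamma):=\sup_{f\in U,\;D>0}\frac{\tau_\gamma(f,D)}{D},
\qquad
C^*(X,U):=\inf_\gamma\CR_U(\gamma).
\]
We omit $U$ when it is the whole dual sphere.

Koch \cite[Corollary 6.3]{Koch} proved that $C^*(X,U)$ is approached by paths that repeat a single cell at all scales. His theorem leaves the shape of the cell free. The simplest shape, inherited from the cow-path problem, is a list of straight excursions from the origin. Accordingly, call $\gamma$ \emph{radial} if $\gamma/\norm\gamma$ is constant on every time interval on which $\gamma\ne0$. A radial strategy may use any number of rays and may change them from one scale to the next. Let $\Crad(X,U)$ be the infimum of $\CR_U$ over radial strategies.

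In Euclidean space with all normals, radial strategies are optimal up to an absolute constant. Excursions to the vertices of a cross-polytope give ratio $O(n^{3/2})$, and no path has a smaller order \cite{Antoniadis,GhomiWenk}. Does this persist in Koch's general model, or can a spiral be much better than every cow path? The quantity in question is the \emph{price of radial search}
\[
G(X):=\sup_U\frac{\Crad(X,U)}{C^*(X,U)}.
\]

We prove that this price grows with the dimension for every choice of norm, and that it is confined to a narrow range:
\[
c\log^{3/2}n\le G(X)\le C\log^2n .
\]
We also find its order for each fixed $p$ in the $\ell_p$ scale (Theorem~\ref{thm:main}):
\begin{equation}\label{eq:alpha}
G(\ell_p^n)\asymp_p(\log n)^{\alpha(p)},
\qquad
\alpha(p):=\begin{cases}2,&p=1,\\ 3/2,&1<p\le2,\\ 2-1/p,&2\le p\le\infty.\end{cases}
\end{equation}
Throughout, $c,C$ and the constants implicit in $\asymp$ are positive and absolute; those in $\asymp_p$ may depend on $p$.

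These lower bounds use a set $U$ adapted to $X$. When all normals are allowed, the relevant invariant is the vertex index of Bezdek and Litvak \cite{BezdekLitvak},
\[
\vein(B_X):=\inf\Bigl\{\sum_{i=1}^M\norm{p_i}:B_X\subset\conv\{p_1,\dots,p_M\}\Bigr\}.
\]
Theorem~\ref{thm:all} gives
\[
\frac{c\,\vein(B_X)}{\log^2n}\le C^*(X)\le16\vein(B_X),
\]
and shows that the factor $\log^2n$ is necessary for some norms.

\subsection{Lineage and earlier work}
Table~\ref{tab:history} lists the results nearest to ours. We know of no earlier example in which the quotient $\Crad/C^*$ is unbounded.

\begin{table}[ht]
\centering\small
\caption{Related results and what they leave open.}\label{tab:history}
\begin{tabularx}{\textwidth}{@{}p{1.4cm}p{3.3cm}XX@{}}
\toprule
Year&Reference&Contribution&Left open there\\
\midrule
1970--93&Beck--Newman \cite{BeckNewman}; Baeza-Yates et al.\ \cite{BCR}&Zigzag on the line, search on rays, and the planar spiral.&Behavior in high dimension.\\
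2007--12&Bezdek--Litvak \cite{BezdekLitvak}; Gluskin--Litvak \cite{GluskinLitvak}&The vertex index, a volumetric lower bound, and $\vein\le24n^{3/2}$.&Curves in place of finite sets.\\
2022--24&Antoniadis et al.\ \cite{Antoniadis}; Bansal et al.\ \cite{Bansal}; Nazarov, in \cite{GhomiWenk}&Bounds leading to $C^*(\ell_2^n)\asymp n^{3/2}$.&Other norms and prescribed normals.\\
2026&Koch \cite{Koch,Koch2}&Cell reduction for every $(X,U)$; computability of the Euclidean values.&The cost of restricting the shape of the cell.\\
2026&Temerev \cite{Temerev}&Computer-assisted proof that the spiral is optimal in the Euclidean plane.&Higher dimensions and other norms.\\
\bottomrule
\end{tabularx}
\end{table}

The closest work in method concerns a different problem. Bhowmik and Hasan \cite{BhowmikHasan} bound factorization costs of the prefix-sum matrix by converting width estimates into a bound on a sum of fractional powers. This conversion comes from the theory of approximation spaces \cite{Pietsch}; see \cite{LMW} for a related factorization bound. Lemma~\ref{lem:tails} is the form of this device that we need. Here there is no given matrix, and the work lies in producing a suitable curve in an arbitrary norm and then forcing the searcher to cover it.

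The doubling reduction in Section~\ref{sec:static} is standard; its Euclidean form is in \cite{Antoniadis}. Dyadic decomposition of a search curve appears in Nazarov's argument \cite[Appendix]{GhomiWenk}, and our use of uniform convexity is Pisier's martingale estimate \cite{Pisier}.

\subsection{Contributions and logical status}
\begin{description}
\item[C1.] A conversion of any strategy into a radial one, with loss $O(\log^2n)$ in general and a smaller loss in uniformly convex spaces.
\item[C2.] For every norm, a set of normals that forces a loss $\Omega(\log^{3/2}n)$, together with matching lower bounds in every $\ell_p^n$ with $p$ fixed.
\item[C3.] A family of norms for which the loss has order $\log^2n$ although all normals are allowed.
\end{description}
Table~\ref{tab:logic} records the external input. We also use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

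\begin{table}[ht]
\centering\small
\caption{Dependencies.}\label{tab:logic}
\begin{tabularx}{\textwidth}{@{}p{2.6cm}XX@{}}
\toprule
Category&Content&Published results used\\
\midrule
Main chain&Sections~\ref{sec:static}--\ref{sec:all}, ending in Theorems~\ref{thm:main} and~\ref{thm:all}.&Milman's quotient-of-subspace theorem; uniform convexity of $\ell_p$.\\
Complements&Section~\ref{sec:aux}, on which the main chain does not depend.&\v Sid\'ak's inequality; John's theorem; the Gluskin--Litvak bound.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Overview of the proof}
\paragraph{Link 1: one scale suffices.}
Up to a factor $16$, the unrestricted value is the length of a shortest curve that reaches level $\pm1$ for each normal. The radial value is the least sum of norms of a finite set with the same property.

\paragraph{Link 2: from a curve to a star.}
We expand a curve in dyadic midpoint displacements. Only $O(\log n)$ generations matter, and suitable multiples of the displacements form the required finite set. This gives the upper bounds.

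\paragraph{Link 3: from widths to normals.}
Suppose that a curve has mean distance at least $a/r$ from every $r$-dimensional subspace, for $J$ dyadic values of $r$. Enclosing it in the convex hull of finitely many points then costs at least $caJ^2$. If half of the dimensions are unused, a suitable set of normals forces every radial strategy to pay this cost.

\paragraph{Link 4: short curves with large widths.}
Random midpoint displacement produces such a curve with $J\asymp\log n$ and $a\asymp1$. Its length can be made $O(J^{1/2})$ in any normed space and $O(J^{1/p})$ in $\ell_p^n$ for $p\ge2$.

\paragraph{Link 5: all normals.}
We place many copies of one curve in independent coordinates and put their signed averages into the unit ball. Enclosing these averages costs, up to a constant, as much as enclosing all the copies.

\part{The main proof chain}

\section{Reduction to a single scale}\label{sec:static}
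A \emph{curve} is a continuous map $\sigma:[0,1]\to X$; we use the same letter for its image. A compact set $E\subset X$ \emph{serves} $U$ if $\max_{x\in E}|f(x)|\ge1$ for every $f\in U$. Define
\begin{align*}
L(X,U)&:=\inf\{\len\sigma:\sigma(0)=0,\ \sigma\text{ serves }U\},\\
V(X,U)&:=\inf\Bigl\{\sum_{p\in P}\norm p:P\text{ is finite and serves }U\Bigr\}.
\end{align*}
Points of norm less than $1$ can be deleted from a finite serving set, and we always assume that this has been done. By separation, $E$ serves $\mathbb S_{X^*}$ exactly when $B_X\subset\conv(\pm E)$. Hence
\begin{equation}\label{eq:vein}
V(X)\le\vein(B_X)\le2V(X).
\end{equation}

\begin{lemma}[Single-scale form of the two values]\label{lem:static}
For every pair $(X,U)$,
\[
L\le C^*\le16L,\qquad V\le\Crad\le16V,\qquad 1\le L\le2V\le2n^2 .
\]
\end{lemma}

\begin{proof}
If $\CR_U(\gamma)=T<\infty$, then $\gamma([0,T])$ serves $U$, so $L\le T$. Suppose that $\gamma$ is also radial. On each component of $\{t\in[0,T]:\gamma(t)\ne0\}$ where the norm reaches $1$, select the visited point of largest norm. These finitely many points serve $U$, and their norms sum to at most $T$. Thus $V\le T$.

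Conversely, let $\sigma$ start at $0$, serve $U$, and have length $\ell$. Traverse $\sigma$ out and back, then $-\sigma$ out and back. Repeat this cell at the scales $2^k$, $k\in\mathbb Z$, in increasing order. If $2^{k-1}<D\le2^k$, the hyperplane $\{f=D\}$ is met by the end of copy $k$, at time $4\ell\cdot2^{k+1}\le16\ell D$. For a finite serving set $P$, use instead the radial cell made of excursions to the points of $\pm P$. Its length is at most $4\sum_{p\in P}\norm p$.

The bound $L\ge1$ is clear, and excursions to the points of $P$ give $L\le2V$. Finally, an Auerbach basis $(e_i)$ satisfies $B_X\subset\conv\{\pm ne_i\}$, so $V\le n^2$.
\end{proof}

\section{From a curve to a star}
For $k\ge0$, let $\Dy_k$ be the family of the $2^k$ dyadic subintervals of $[0,1]$ of length $2^{-k}$. The tent function $\Lambda_I$ equals $1$ at the midpoint of $I$, vanishes outside the interior of $I$, and is affine on each half of $I$.

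For $q\ge2$ and $\kappa\ge1$, we say that $X$ is \emph{$(q,\kappa)$-convex} if
\begin{equation}\label{eq:uc}
\tfrac12\bigl(\norm{x+y}^q+\norm{x-y}^q\bigr)\ge\norm x^q+\kappa^{-q}\norm y^q
\qquad(x,y\in X).
\end{equation}
The space $\ell_p^n$ is $(p,1)$-convex for $2\le p<\infty$ \cite{Clarkson} and $(2,(p-1)^{-1/2})$-convex for $1<p\le2$ \cite{BCL}.

\begin{theorem}[Radial conversion]\label{thm:upper}
Let $\sigma$ be a curve of finite length $\ell$ that starts at $0$ and serves $U$. Put $K:=\lceil\log_2\ell\rceil$. Then
\[
V(X,U)\le2(K+1)^2\ell .
\]
If $X$ is $(q,\kappa)$-convex, then $V(X,U)\le2\kappa(K+1)^{2-1/q}\ell$.
\end{theorem}

\begin{interp}
One factor $K+1$ counts the generations to be visited. The other is the magnification that lets a single generation do the work of their sum. Uniform convexity prevents a curve from bending sharply in every generation.
\end{interp}

\begin{proof}
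\emph{1. Midpoint expansion.}
Parametrize $\sigma$ with constant speed $\ell$. For a dyadic interval $I=[s,s']$, set
\[
d_I:=\sigma\Bigl(\frac{s+s'}2\Bigr)-\frac{\sigma(s)+\sigma(s')}2,
\qquad\text{so that}\qquad\norm{d_I}\le\frac{\ell|I|}2 .
\]
The piecewise affine interpolant of $\sigma$ at the multiples of $2^{-K}$ is
\[
\sigma_K(t)=t\sigma(1)+\sum_{k=0}^{K-1}\sum_{I\in\Dy_k}\Lambda_I(t)d_I,
\]
and $\norm{\sigma(t)-\sigma_K(t)}\le\ell2^{-K-1}\le\frac12$. Generation $-1$ consists of the vector $\sigma(1)$, and generation $k\ge0$ of the vectors $d_I$ with $I\in\Dy_k$. Let $b_k$ be the sum of the norms in generation $k$. Then $b_k\le\ell$. Put
\[
S:=\sum_{k=-1}^{K-1}\sqrt{b_k}.
\]

\emph{2. The finite set.}
Fix $f\in U$, and let $m_k$ be the maximum of $|f|$ on generation $k$. At each time, at most one tent of each generation is nonzero. Hence $\sum_km_k\ge\max_t|f(\sigma_K(t))|\ge\frac12$. It follows that some $k$ with $b_k>0$ has $m_k\ge\sqrt{b_k}/(2S)$. Multiply each generation with $b_k>0$ by $2S/\sqrt{b_k}$. The resulting vectors serve $U$, so
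\[
V(X,U)\le2S^2\le2(K+1)^2\ell .
\]

\emph{3. Uniform convexity.}
Let $v_I:=(\sigma(s')-\sigma(s))/|I|$ and $A_k:=\sum_{I\in\Dy_k}|I|\norm{v_I}^q$. The mean velocities on the two halves of $I$ are $v_I\pm2d_I/|I|$. By \eqref{eq:uc} and Jensen's inequality,
\[
A_{k+1}-A_k\ge\kappa^{-q}\sum_{I\in\Dy_k}|I|\Bigl(\frac{2\norm{d_I}}{|I|}\Bigr)^q\ge\kappa^{-q}(2b_k)^q .
\]
Since $A_0=b_{-1}^q$ and $A_K\le\ell^q$, we get $\sum_{k=-1}^{K-1}b_k^q\le(\kappa\ell)^q$. H\"older's inequality gives $S^2\le(K+1)^{2-1/q}\kappa\ell$.
\end{proof}

\section{From widths to a set of normals}
\subsection{Adding the scales}
The following inequality converts lower bounds at $J$ scales into a total cost of order $J^2$.

\begin{lemma}[Dyadic tails]\label{lem:tails}
Let $w_i,\rho_i\ge0$ be finite families with $\sum_iw_i\le1$, and let $a>0$. Suppose that, for $J$ distinct values $r\in\{1,2,4,\dots\}$,
\[
\sum_{i\notin A}w_i\rho_i\ge\frac ar\qquad\text{for every index set $A$ with }|A|\le r .
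\]
Then $\sum_i\rho_i\ge aJ^2/49$.
\end{lemma}

\begin{proof}
Arrange the products $w_i\rho_i$ as $s_1\ge s_2\ge\cdots$ and extend the sequence by zeros. If $r=2^k$ is one of the given values, then
\[
a\le2^k\sum_{i>2^k}s_i\le2^k\sum_{j\ge k}2^js_{2^j},
\qquad\text{hence}\qquad
\sqrt a\le\sum_{j\ge k}2^{(k-j)/2}\,2^j\sqrt{s_{2^j}} .
\]
Sum over the $J$ values of $k$. Monotonicity gives $\sum_{j\ge0}2^j\sqrt{s_{2^j}}\le2\sum_i\sqrt{s_i}$. By the Cauchy--Schwarz inequality,
\[
J\sqrt a\le\frac2{1-2^{-1/2}}\sum_i\sqrt{w_i\rho_i}\le7\Bigl(\sum_i\rho_i\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The width criterion}
The \emph{mean $r$-width} of a curve is
\[
\omega_r(\sigma):=\inf_{\dim F\le r}\int_0^1\dist(\sigma(t),F)\,dt,
\]
where $F$ ranges over linear subspaces of the ambient normed space.

\begin{theorem}[Width criterion]\label{thm:criterion}
Let $a>0$, and let $J\ge1$ be an integer with $2^JJ^2\le n$. Let $\sigma$ be a curve in $X$ whose linear span has dimension at most $n/2$, and assume that
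\[
\omega_r(\sigma)\ge a/r\qquad(r=1,2,4,\dots,2^{J-1}).
\]
Then
\[
U_\sigma:=\bigl\{f\in\mathbb S_{X^*}:\max_t|f(\sigma(t))|\ge a2^{-J}\bigr\}
\]
is nonempty and compact, and $V(X,U_\sigma)\ge2^JJ^2/98$. If moreover $\sigma$ is rectifiable and $\sigma(0)=0$, then
\begin{equation}\label{eq:criterion}
G(X)\ge\frac{aJ^2}{1568\,\len\sigma}.
\end{equation}
\end{theorem}

\begin{interp}
The normals are exactly those served by a fixed dilate of $\sigma$. The unused dimensions let the adversary turn a separating functional into one of these unit normals. A radial strategy must therefore enclose essentially the whole dilated curve.
\end{interp}

\begin{proof}
Put $\tilde\sigma:=(2^J/a)\sigma$. Since $\omega_1(\tilde\sigma)\ge2$, this curve leaves $B_X$, so $U_\sigma$ is nonempty. It is also closed, and $\tilde\sigma$ serves it.

Let $P=\{p_1,\dots,p_M\}$ serve $U_\sigma$. If $M\ge n/2$, then $\sum_i\norm{p_i}\ge n/2\ge2^JJ^2/2$. Assume therefore that $M<n/2$. Then some nonzero $g\in X^*$ vanishes on both $P$ and $\sigma$.

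\emph{1. Enclosure.}
We claim that $\tilde\sigma\subset\conv(B_X\cup\pm P)$. Otherwise, separation gives a time $t$ and a functional $f$ with
\[
f(\tilde\sigma(t))=1,\qquad\norm f_*<1,\qquad|f(p_i)|<1\quad(1\le i\le M).
\]
Choose $s\in\R$ with $\norm{f+sg}_*=1$. The functional $f+sg$ belongs to $U_\sigma$ and is not served by $P$, a contradiction.

\emph{2. Tails.}
We can thus write
\[
\tilde\sigma(t)=\sum_i\lambda_i(t)p_i+e(t),\qquad\sum_i|\lambda_i(t)|\le1,\qquad\norm{e(t)}\le1 .
\]
Choosing the admissible coefficient vector of least Euclidean norm makes $\lambda$ measurable. Put $w_i:=\int_0^1|\lambda_i|$. For $r\in\{1,2,\dots,2^{J-1}\}$ a power of two and $|A|\le r$, test the width on the span of $\{p_i:i\in A\}$. This gives
\[
\sum_{i\notin A}w_i\norm{p_i}\ge\frac{2^J}r-1\ge\frac{2^{J-1}}r .
\]
Lemma~\ref{lem:tails} yields $\sum_i\norm{p_i}\ge2^JJ^2/98$.

If $\sigma(0)=0$, then $L(X,U_\sigma)\le(2^J/a)\len\sigma$, and \eqref{eq:criterion} follows from Lemma~\ref{lem:static}.
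\end{proof}

\section{Short curves with large widths}
From now on $\delta:=10^{-4}$.

\subsection{Random vectors and subspaces}
In this subsection, $Y$ is a finite-dimensional normed space and $H\subset Y$ is a subspace of dimension $d\ge1$. The vectors $x_1,\dots,x_N$ are independent and uniformly distributed in $B_H:=B_Y\cap H$. We give $Y^N$ the norm $\frac1N\sum_i\norm{y_i}$ and write $x:=(x_1,\dots,x_N)$.

\begin{lemma}[Distance from a fixed subspace]\label{lem:small}
If $E\subset Y^N$ is an affine subspace of dimension at most $Nd/2$, then
\[
\Prob\bigl(\dist(x,E)\le2\delta\bigr)\le2^{-Nd}.
\]
\end{lemma}

\begin{proof}
A point of $E$ within $2\delta$ of $x$ has norm at most $2$. The set of points of $E$ of norm at most $2$ has diameter at most $4$. By volume comparison inside $E$, it has a $\delta$-net of size at most $(1+8/\delta)^{\dim E}\le(9/\delta)^{Nd/2}$. On the event considered, $x$ lies within $3\delta$ of a net point.

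The intersection of $H^N$ with a ball of radius $3\delta$ lies in a ball of $H^N$ of radius $6\delta$. The set $\{y\in H^N:\sum_i\norm{y_i}\le1\}$ has volume $\vol(B_H)^N(d!)^N/(Nd)!$. Each net point therefore contributes probability at most
\[
(6\delta N)^{Nd}\frac{(d!)^N}{(Nd)!}\le(6e\delta)^{Nd}.
\]
The total is at most $(18e\sqrt\delta)^{Nd}\le2^{-Nd}$.
\end{proof}

The next lemma treats all subspaces of $Y$ at once. It is a metric analogue of the counting argument for rigid matrices \cite{Valiant}. We discretize the coefficients of the approximating vectors, which are few, and leave the subspace itself free.

\begin{lemma}[Distance from every subspace]\label{lem:rigid}
There is an absolute constant $d_0$ with the following property. Suppose that $d\ge d_0$, $\dim Y\le2d$, $N=4r$ for an integer $r\ge1$, and $N^2\le d$. Fix $z_1,\dots,z_N\in Y$ of norm at most $N$. With probability at least $1-2^{-d}$, every subspace $F\subset Y$ of dimension at most $r$ satisfies
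\[
\frac1N\sum_{i=1}^N\dist(x_i+z_i,F)>\delta .
\]
\end{lemma}

\begin{proof}
Suppose that $y_i\in F$ satisfy $\frac1N\sum_i\norm{x_i+z_i-y_i}\le\delta$. Then $\norm{y_i}\le1+N+N\delta\le2N$. Take an Auerbach basis of $F$, completed by zero vectors to a list $e_1,\dots,e_r$. Write $y_i=\sum_ja_{ij}e_j$ with $|a_{ij}|\le2N$, and round each $a_{ij}$ toward zero to a multiple $a'_{ij}$ of $\delta/r$. This moves each $y_i$ by at most $\delta$. Thus $x$ lies within $2\delta$ of
\[
E_{a'}:=\Bigl\{\Bigl(\sum_{j=1}^ra'_{ij}u_j-z_i\Bigr)_{i\le N}:u_1,\dots,u_r\in Y\Bigr\}.
\]
This affine subspace is determined by the matrix $a'$ and has dimension at most $2dr=Nd/2$. For large $d$, the number of possible matrices is at most
\[
(1+N^2/\delta)^{Nr}\le(2d/\delta)^{N\sqrt d}\le2^{Nd/2}.
\]
By Lemma~\ref{lem:small}, the failure probability is at most $2^{-Nd/2}\le2^{-d}$.
\end{proof}

\subsection{A random polygon}
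\begin{proposition}[Large widths at every scale]\label{prop:polygon}
Let $Y$ be a finite-dimensional normed space, $J\ge1$, and $d\ge\max\{d_0,4^{J+1}\}$. For $2\le k\le J+1$, let $H_k\subset Y_k\subset Y$ be subspaces with $\dim H_k=d$ and $\dim Y_k\le2d$, and let $\Pi_k$ be a norm-one projection onto $Y_k$. Choose independent vectors $x_I$, uniform in $B_{H_k}$ for $I\in\Dy_k$, and set
\begin{equation}\label{eq:polygon}
\sigma(t):=\sum_{k=2}^{J+1}\sum_{I\in\Dy_k}|I|\,\Lambda_I(t)\,x_I .
\end{equation}
With probability at least $3/4$,
\begin{equation}\label{eq:widths}
\omega_r(\sigma)\ge\frac\delta{8r}\qquad(r=1,2,4,\dots,2^{J-1}).
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$, put $N=2^k$ and $r=N/4$, and condition on all the other generations. The mean of $\Pi_k\sigma$ over $I\in\Dy_k$ is $(x_I+z_I)/(2N)$. Here $z_I\in Y_k$ is fixed by the conditioning, and $\norm{z_I}\le2N\sum_{j\ge2}2^{-j}=N$. Distance from a subspace is a convex function. Hence, for every $F\subset Y$ of dimension at most $r$,
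\[
\int_0^1\dist(\sigma,F)\ge\int_0^1\dist(\Pi_k\sigma,\Pi_kF)
\ge\frac1{2N}\cdot\frac1N\sum_{I\in\Dy_k}\dist(x_I+z_I,\Pi_kF).
\]
Apply Lemma~\ref{lem:rigid} in $Y_k$. Outside an event of probability at most $2^{-d}$, the right side exceeds $\delta/(2N)=\delta/(8r)$ for all such $F$. Finally, $J2^{-d}\le1/4$.
\end{proof}

The curve \eqref{eq:polygon} starts at $0$ and is a polygon with at most $2^{J+2}$ edges. Away from its breakpoints,
\begin{equation}\label{eq:velocity}
\sigma'(t)=2\sum_{k=2}^{J+1}\epsilon_k(t)\,x_{I_k(t)},
\end{equation}
where $t\in I_k(t)\in\Dy_k$ and the signs $\epsilon_k(t)$ are deterministic.

\begin{lemma}[Lifting]\label{lem:lift}
Let $T:X\to Y$ be linear with $\norm T\le1$, and let $\sigma$ be a piecewise affine curve in $Y$ starting at $0$. Suppose that every edge vector of $\sigma$ has a preimage of the same norm. Then there is a piecewise affine curve $\hat\sigma$ in $X$, starting at $0$, with the same length and number of edges, such that $\omega_r(\hat\sigma)\ge\omega_r(\sigma)$ for all $r$.
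\end{lemma}

\begin{proof}
Concatenate the preimages, using the same time intervals. Then $T\hat\sigma=\sigma$, so $\dist(\hat\sigma(t),F)\ge\dist(\sigma(t),TF)$ for every subspace $F\subset X$.
\end{proof}

\section{The price of radial search}
\subsection{Statement}
\begin{theorem}[Worst-case loss over sets of normals]\label{thm:main}
Every normed space $X$ of dimension $n\ge2$ satisfies
\[
c\log^{3/2}n\le G(X)\le C\log^2n .
\]
For $1\le p\le\infty$, with $\alpha(p)$ as in \eqref{eq:alpha},
\[
c(\log n)^{\alpha(p)}\le G(\ell_p^n)\le C_p(\log n)^{\alpha(p)}.
\]
Here $C_p=C(p-1)^{-1/2}$ for $1<p<2$, and $C_p=C$ otherwise.
\end{theorem}

We use Milman's quotient-of-subspace theorem \cite{Milman} in the following form. There is an absolute constant $C_0$ such that every $n$-dimensional normed space has a quotient $Y$ containing a subspace $H$, of dimension at least $n/2$, on which some Euclidean norm $|\cdot|$ satisfies
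\begin{equation}\label{eq:QS}
\norm x\le|x|\le C_0\norm x .
\end{equation}

\subsection{Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{1. Upper bounds.}
By Lemma~\ref{lem:static}, $\Crad/C^*\le16V/L$ and $L\le2n^2$. Apply Theorem~\ref{thm:upper} to curves whose lengths tend to $L$. For these curves $K+1\le C\log n$, and all the upper bounds follow.

For the lower bounds we may take $n$ large, because $G\ge1$. Put $J:=\lfloor\frac14\log_2n\rfloor$. Then $2^JJ^2\le n$ and $2^{J+2}\le n/2$. Consider a polygon in $X$ that starts at $0$, has at most $2^{J+2}$ edges, and satisfies \eqref{eq:widths}. Its span has dimension at most $n/2$, so Theorem~\ref{thm:criterion} gives
\begin{equation}\label{eq:goal}
G(X)\ge\frac{cJ^2}{\len\sigma}.
\end{equation}
It remains to find short polygons of this kind.

\emph{2. An arbitrary space.}
Take $H\subset Y$ as in \eqref{eq:QS}. Since $\dim Y\le n\le2\dim H$, Proposition~\ref{prop:polygon} applies with $H_k=H$, $Y_k=Y$, and $\Pi_k$ the identity. The summands in \eqref{eq:velocity} are independent and centered, so $\E|\sigma'(t)|^2\le4C_0^2J$. Hence $\E\len\sigma\le2C_0\sqrt J$, and $\len\sigma\le4C_0\sqrt J$ with probability at least $1/2$.

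Some realization therefore satisfies both this bound and \eqref{eq:widths}. Lift it through the quotient map $X\to Y$ by Lemma~\ref{lem:lift}. Then \eqref{eq:goal} gives $G(X)\ge cJ^{3/2}$. This also covers $\ell_p^n$ for $1<p\le2$.

\emph{3. The range $2\le p\le\infty$.}
In $Y=\ell_p^n$, let the spaces $H_k=Y_k$ be $J$ disjoint coordinate blocks of dimension $\lfloor n/J\rfloor$, with the coordinate projections. The summands in \eqref{eq:velocity} have disjoint supports, so $\len\sigma\le2J^{1/p}$. Proposition~\ref{prop:polygon} and \eqref{eq:goal} give $G(\ell_p^n)\ge cJ^{2-1/p}$.

\emph{4. The case $p=1$.}
Step 3 provides a polygon of length at most $2$ in $\ell_\infty^n$. Let $u_1,u_2,\dots$ be its nonzero edge vectors; there are at most $n/2$ of them. Define $T:\ell_1^n\to\ell_\infty^n$ by $Te_i=u_i/\norm{u_i}_\infty$, and send the remaining basis vectors to $0$. Lemma~\ref{lem:lift} applies, and \eqref{eq:goal} gives $G(\ell_1^n)\ge cJ^2$.
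\end{proof}

\section{All normals and the vertex index}\label{sec:all}
\subsection{Statement}
\begin{theorem}[Sharp comparison with the vertex index]\label{thm:all}
Every normed space $X$ of dimension $n\ge2$ satisfies
\begin{equation}\label{eq:all}
\tfrac12\vein(B_X)\le\Crad(X)\le16\vein(B_X),
\qquad
\frac{c\,\vein(B_X)}{\log^2n}\le C^*(X)\le\Crad(X).
\end{equation}
For every $n\ge2$, there is an $n$-dimensional space $X_n$ with a polyhedral norm such that
\[
C^*(X_n)\le64n,\qquad\Crad(X_n)\ge cn\log^2n .
\]
\end{theorem}

\begin{interp}
With all normals, a serving set spans the whole space, so the argument of Theorem~\ref{thm:criterion} is unavailable. The set that is expensive to enclose must lie in the unit ball itself.
\end{interp}

The inequalities \eqref{eq:all} follow from \eqref{eq:vein}, Lemma~\ref{lem:static}, and Theorem~\ref{thm:main}. The rest of this section constructs $X_n$.

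\subsection{The norm and a short curve}
Let $N$ be a sufficiently large power of two, and put $m:=N^7$. On real matrices, $|\cdot|_1$ and $|\cdot|_\infty$ denote the entrywise norms, and $\dist_1$ is the distance for $|\cdot|_1$. For $x\in[-1,1]^m$ and $1\le k\le N$, let $\xi(x,k)\in\R^{m\times N}$ have its first $k$ columns equal to $x/m$ and its other columns equal to zero. Define $X$ to be $\R^{m\times N}$ with the unit ball
\begin{equation}\label{eq:ball}
B_X:=\conv\Bigl(\{y:|y|_1\le1\}\cup\{\xi(x,k):x\in[-1,1]^m,\ 1\le k\le N\}\Bigr).
\end{equation}
This is a symmetric polytope, and $\norm y\le|y|_1$.

\begin{lemma}\label{lem:short}
$L(X)\le4mN$.
\end{lemma}

\begin{proof}
Let $e_{ik}$ be the matrix units, $s_{ik}:=e_{i1}+\dots+e_{ik}$, and $s_{i0}:=0$. Since
\[
e_{ik}=s_{ik}-s_{i,k-1},\qquad\xi(x,k)=\frac1m\sum_{i=1}^mx_is_{ik},
\]
we have $B_X\subset\conv\{\pm2s_{ik}\}$. For each row $i$ in turn, visit $2s_{i1},\dots,2s_{iN}$ and return to $0$. Each row costs at most $4N$.
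\end{proof}

\subsection{The cost of finite serving sets}
\begin{proposition}\label{prop:long}
For all sufficiently large $N$, $V(X)\ge cmN\log^2N$.
\end{proposition}

\begin{proof}
Let $p_1,\dots,p_M$ serve all normals, and put $\rho_i:=\norm{p_i}\ge1$. We may assume that $\sum_i\rho_i\le mN^2$. Then $M\le mN^2=N^9$.

\emph{1. Decomposition of the points.}
By \eqref{eq:ball},
\[
p_i=a_i+b_i,\qquad|a_i|_1\le\rho_i,\qquad|b_i|_\infty\le\rho_i/m .
\]
Call $i$ \emph{heavy} if $\rho_i>N^2$, and \emph{light} otherwise. At most $m$ indices are heavy. Set
\[
\mathcal K:=\conv\bigl(\{0\}\cup\{\pm b_i:i\text{ light}\}\bigr).
\]
Since $B_X\subset\conv\{\pm p_i\}$, we can write $\xi(x,k)=\sum_i\lambda_i(x,k)p_i$ with $\sum_i|\lambda_i|\le1$, choosing the coefficients measurably as before. Let $w_i$ be the mean of $|\lambda_i(x,k)|$ for independent uniform $x$ and $k$. Then $\sum_iw_i\le1$.

Fix a power of two $R$ with $8\le R\le N$, and put
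\[
h:=N/R,\qquad r:=mR/8,\qquad\nu:=m(R-1).
\]
Let $A$ be an index set with $|A|\le r$. Let $F$ be spanned by the $p_i$ for which $i$ is heavy or lies in $A$. Then $\dim F\le r+m\le mR/4\le\nu/2$. Define
\[
\varphi(k):=\E_x\dist_1\bigl(\xi(x,k),F+\mathcal K\bigr).
\]
Subtracting $\sum\lambda_ia_i$, taken over the light indices outside $A$, moves $\xi(x,k)$ into $F+\mathcal K$. Hence
\begin{equation}\label{eq:phi-upper}
\frac1N\sum_{k=1}^N\varphi(k)\le\sum_{i\notin A}w_i\rho_i .
\end{equation}

\emph{2. Passage to a cube.}
Fix $k_0\in\{1,\dots,h\}$, and put $k_j:=k_0+jh$ for $0\le j\le R-1$. Define $\pi:\R^{m\times N}\to\R^{m\times(R-1)}=\R^\nu$ by
\[
(\pi y)_{ij}:=\frac mh\sum_{k_{j-1}<l\le k_j}y_{il}.
\]
It satisfies $|\pi y|_1\le\frac mh|y|_1$ and $|\pi y|_\infty\le m|y|_\infty$. Let $Z$ be uniform in $[-1,1]^\nu$, with columns $x^1,\dots,x^{R-1}$. Then
\[
Z=\pi\sum_{j=1}^{R-1}\bigl(\xi(x^j,k_j)-\xi(x^j,k_{j-1})\bigr).
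\]
Because $\mathcal K$ is convex and symmetric, the triangle inequality gives
\begin{equation}\label{eq:cube-upper}
\E\dist_1(Z,\pi F+2R\,\pi\mathcal K)\le\frac{2m}h\sum_{j=0}^{R-1}\varphi(k_j).
\end{equation}

\emph{3. A small net for the light parts.}
We use Maurey's sampling argument \cite{Maurey}. The set $2R\,\pi\mathcal K$ is the convex hull of at most $3N^9$ matrices with entries bounded by $2N^3$ in absolute value. Represent one of its points as a convex combination of these matrices, and average $s:=4N^6/\delta^2$ independent samples from that combination. Each entry of the average has standard deviation at most $2N^3/\sqrt s=\delta$. Some such average is therefore within $|\cdot|_1$-distance $\delta\nu$ of the point. The number of possible averages is at most $(3N^9)^s$, which is at most $2^{m-1}$ for large $N$, since $m=N^7$.

For each average $z$, apply Lemma~\ref{lem:small} with $Y=H=\R$, with $\nu$ coordinates, and with the affine subspace $z+\pi F$. It gives $\Prob(\dist_1(Z,z+\pi F)\le2\delta\nu)\le2^{-\nu}\le2^{-m}$. With probability at least $1/2$, none of these events occurs, and then $\dist_1(Z,\pi F+2R\,\pi\mathcal K)\ge\delta\nu$. Thus the left side of \eqref{eq:cube-upper} is at least $\delta\nu/2$, and
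\begin{equation}\label{eq:progression}
\sum_{j=0}^{R-1}\varphi(k_j)\ge\frac{\delta h(R-1)}4\ge\frac{\delta N}8 .
\end{equation}

\emph{4. Summation.}
As $k_0$ runs from $1$ to $h$, the progressions $(k_j)$ partition $\{1,\dots,N\}$. Adding \eqref{eq:progression} over $k_0$ and using \eqref{eq:phi-upper}, we obtain
\[
\sum_{i\notin A}w_i\rho_i\ge\frac{\delta h}8=\frac{\delta mN}{64\,r}.
\]
This holds whenever $|A|\le r$, for $\log_2N-2$ distinct powers of two $r$. By Lemma~\ref{lem:tails},
\[
\sum_i\rho_i\ge\frac{\delta\,mN(\log_2N-2)^2}{64\cdot49}.\qedhere
\]
\end{proof}

\subsection{Every dimension}
\begin{proof}[End of the proof of Theorem~\ref{thm:all}]
For large $n$, let $N$ be the largest power of two with $N^8\le n$. Then $mN=N^8>n/256$. Put $X_n:=X\oplus_1\ell_1^{\,n-mN}$. Extend the curve of Lemma~\ref{lem:short} by an excursion to each new basis vector. This gives $L(X_n)\le4n$, hence $C^*(X_n)\le64n$.

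The projection onto $X$ maps $B_{X_n}$ onto $B_X$, so $V(X_n)\ge V(X)$. Proposition~\ref{prop:long} and Lemma~\ref{lem:static} give $\Crad(X_n)\ge cn\log^2n$. For the finitely many remaining $n$, take $X_n=\ell_1^n$, for which $L\le2n$, and decrease $c$.
\end{proof}

\section{Scope of the main chain}
The results concern deterministic strategies and orders of growth. The constants have not been optimized, and the lower bounds carry no information in small dimension.

Theorem~\ref{thm:main} gives a lower bound in every norm, for a set of normals that we choose. Theorem~\ref{thm:all} gives one for the full set of normals, in a norm that we choose. One cannot prescribe both: Corollary~\ref{cor:lp} shows that the loss is bounded in $\ell_p^n$ when all normals are allowed.

\part{Complements for classical spaces}

\section{Auxiliary results}\label{sec:aux}
This section gives an explicit Euclidean example and evaluates the full search problem in $\ell_p^n$. The proofs are in the appendices.

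\subsection{A logarithmic spiral that attains the Euclidean order}
For large $n$, put $N:=\lfloor n/4\rfloor$ and $J:=\lfloor\frac14\log_2n\rfloor$, and regard $\mathbb C^N$ as a real subspace of $\ell_2^n$. Define
\[
\eta(\theta):=\bigl(j^{-3/2}e^{\mathrm i(2j-1)\theta}\bigr)_{j=1}^N,
\qquad
\Gamma(\theta):=e^\theta\eta(\theta)\quad(\theta\in\R).
\]
The path $\Gamma$ is an orbit of a one-parameter group of similarities, and we reparametrize it by arc length from the origin. It is a higher-dimensional version of the relative equilibria in \cite{Koch}; harmonic and antipodal exponential orbits are studied as candidate strategies in \cite{Koch2}.

\begin{proposition}[An explicit spiral]\label{prop:spiral}
Let $U$ be the set of unit vectors $u\in\ell_2^n$ with $\max_\theta\langle u,\eta(\theta)\rangle\ge2^{-J}/46$. For large $n$, this set is nonempty and
\[
\Crad(\ell_2^n,U)\ge c\,(\log n)^{3/2}\,\CR_U(\Gamma).
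\]
\end{proposition}

By Theorem~\ref{thm:main}, no Euclidean strategy improves on the best radial one by a larger order, whatever the set of normals.

\subsection{A volume bound and the full problem in $\ell_p^n$}
The next proposition is Nazarov's Gaussian argument \cite[Appendix]{GhomiWenk}, read as a volume estimate. It parallels the volumetric bound for the vertex index in \cite{BezdekLitvak}.

\begin{proposition}[Volume bound]\label{prop:volume}
Identify $X$ and $X^*$ with $\R^n$ through the standard inner product. If $B_X$ lies in the Euclidean unit ball, then
\[
C^*(X)\ge cn\vol(B_{X^*})^{-1/n}.
\]
\end{proposition}

\begin{corollary}\label{cor:lp}
Every $n$-dimensional normed space satisfies $cn\le C^*(X)\le\Crad(X)\le Cn^{3/2}$. For $1\le p\le\infty$,
\[
C^*(\ell_p^n)\asymp\Crad(\ell_p^n)\asymp n^{\min\{2-1/p,\;3/2\}}.
\]
\end{corollary}

In particular, the unrestricted value of the spaces $X_n$ in Theorem~\ref{thm:all} has the smallest order possible in dimension $n$.

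\section{Conclusion}
In Koch's model, requiring a strategy to be self-similar does not change the value. Requiring it to be radial costs, for the worst set of normals, a factor between $\log^{3/2}n$ and $\log^2n$ in order of magnitude, and both orders occur. With all normals, the largest loss over all norms has order $\log^2n$.

Two questions remain open here. One is to describe the norms for which the loss with all normals is bounded. The other is to find the price of radial search for randomized strategies.

\appendix
\section{Proof for the explicit spiral}
\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
\emph{1. Widths.}
Let $\sigma(t):=\eta(2\pi t)$ and $r\le2^{J-1}$. For large $n$ we have $16r\le N$. Let $\Pi$ be the orthogonal projection onto the complex coordinates $8r<j\le16r$. The norm $\varrho:=|\Pi\sigma(t)|$ does not depend on $t$, and
\[
\varrho^2\ge8r(16r)^{-3}=\frac1{512r^2}.
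\]
For uniform $t$, the real second-moment matrix of $\Pi\sigma(t)$ is diagonal, with nonzero entries $j^{-3}/2\le(8r)^{-3}/2$. If $\dim F\le r$, the orthogonal projection of $\Pi\sigma(t)$ onto $\Pi F$ therefore has mean square at most $r(8r)^{-3}/2\le\varrho^2/2$.

Thus $\dist(\Pi\sigma(t),\Pi F)$ has mean square at least $\varrho^2/2$. Since it never exceeds $\varrho$, its mean is at least $\varrho/2$. It follows that $\omega_r(\sigma)\ge1/(46r)$.

Because $\eta(\theta+\pi)=-\eta(\theta)$, the set $U$ equals the set $U_\sigma$ of Theorem~\ref{thm:criterion} for $a=1/46$. The span of $\sigma$ has dimension at most $n/2$. Hence $U$ is nonempty and $\Crad(\ell_2^n,U)\ge2^JJ^2/98$.

\emph{2. The ratio of the spiral.}
We have $|\eta|\le2$ and $|\eta'|^2\le4\sum_{j\le N}1/j$. The length of $\Gamma$ up to phase $\theta$ is thus at most $Ce^\theta\sqrt{\log n}$. During the phases $[\theta-2\pi,\theta]$, each $u\in U$ reaches a level of at least $e^{\theta-2\pi}2^{-J}/46$. Therefore $\CR_U(\Gamma)\le C2^J\sqrt{\log n}$. Since $J\asymp\log n$, the claim follows.
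\end{proof}

\section{Proofs of the volume estimates}
\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Let $\sigma$ start at $0$, serve all normals, and have constant speed $\ell$ in $X$. Its increment $u_I$ over $I\in\Dy_k$ has Euclidean norm at most $\ell2^{-k}$. By binary expansion of $t$, each $\sigma(t)$ is a sum of increments, with at most one from each generation $k\ge1$. Choose $k_0$ with $n\le2^{k_0}<2n$, and put
\[
W:=\bigl\{f\in\R^n:|\langle f,u_I\rangle|\le\ell\,2^{-k_0-|k-k_0|/2}\text{ for all }k\ge1,\ I\in\Dy_k\bigr\}.
\]
For $f\in W$,
\[
\norm f_*\le\max_t|\langle f,\sigma(t)\rangle|\le\ell2^{-k_0}\sum_{j\in\mathbb Z}2^{-|j|/2}\le\frac{6\ell}n .
\]

\v Sid\'ak's inequality \cite{Sidak} states that the standard Gaussian measure $\mu$ of an intersection of origin-symmetric slabs is at least the product of their measures. Generation $k=k_0+j$ contributes at most $2n\cdot2^j$ slabs, each of half-width at least $2^{j-|j|/2}$. For a standard normal variable $g$, we obtain
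\[
-\log\mu(W)\le2n\sum_{j\in\mathbb Z}2^j\log\frac1{\Prob(|g|\le2^{j-|j|/2})}\le Cn .
\]
The series converges because its terms are $O(|j|2^j)$ as $j\to-\infty$ and $O(2^je^{-2^{j-1}})$ as $j\to+\infty$. Consequently
\[
(6\ell/n)^n\vol(B_{X^*})\ge\vol(W)\ge\mu(W)\ge e^{-Cn}.
\]
Lemma~\ref{lem:static} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
By John's theorem, suitable coordinates give $n^{-1/2}B_2^n\subset B_X\subset B_2^n$, where $B_p^n$ denotes the unit ball of $\ell_p^n$. Then $B_{X^*}\subset\sqrt nB_2^n$, so $\vol(B_{X^*})^{1/n}\le C$ and $C^*(X)\ge cn$. Gluskin and Litvak \cite{GluskinLitvak} proved that $\vein(B_X)\le24n^{3/2}$ for every $X$. With \eqref{eq:all}, this gives the general upper bound.

Let $p'$ be the conjugate exponent of $p$, and recall that $\vol(B_{p'}^n)^{1/n}\asymp n^{-1/p'}$. For $p\le2$ we have $B_p^n\subset B_2^n$, so Proposition~\ref{prop:volume} gives $C^*(\ell_p^n)\ge cn^{2-1/p}$. The points $n^{1-1/p}e_i$ serve all normals, which gives the matching radial bound. For $p\ge2$, apply the proposition to the unit ball $n^{1/p-1/2}B_p^n\subset B_2^n$. Its polar has $\vol^{1/n}\asymp n^{-1/2}$, so $C^*(\ell_p^n)\ge cn^{3/2}$.
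\end{proof}

\end{document}
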